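\documentclass[envcountsect]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\spnewtheorem*{runningexample}{Running Example}{\itshape}{\rmfamily}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hard}{\mathcal{H}}
\newcommand{\inst}{\mathcal{C}}
\newcommand{\game}{\mathcal{G}}
\newcommand{\cubes}{\mathcal{B}}
\newcommand{\Good}{\mathrm{Good}}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\TOWER}{\ensuremath{\mathsf{TOWER}}}

\begin{document}

\title{Reactive Improvisation of Infinite Real Signals Is Approximately Decidable for Output-Register Safety Specifications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Reactive control improvisation asks for a controller that meets a specification against every environment while behaving randomly in a prescribed way.
Existing algorithms need finite alphabets and a finite window.
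We treat infinite sequences of real outputs, requiring the first $n$ outputs to have density at most $\rho\gamma^n$.
Our specifications are deterministic automata whose registers store past outputs; inputs may be tested but not stored.
With polynomial guards, ordinary synthesis for these automata is undecidable even for safety.
We show that the randomness requirement removes this obstacle, at the price of an arbitrarily small increase in the rate $\gamma$.
For safety specifications and any $\gamma'>\gamma$, improvising for $N$ rounds at rate $\gamma$ implies improvising forever at rate $\gamma'$, where $N$ is computable and independent of the guards and alphabets.
For polynomial guards this gives an algorithm that either refutes rate $\gamma$ or builds a controller of rate $\gamma'$ meeting the hard and soft constraints exactly.
This gap problem is $\TOWER$-complete.
For LTL hard constraints over polynomial inequalities in the previous output and the current input and output, we give a procedure that finds a controller of rate $\gamma'$ whenever rate $\gamma$ is achievable.
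Removing the gap, or storing inputs, makes even the safety problem undecidable.
\end{abstract}

\section{Introduction}

A patrolling robot or a test generator should be correct, and it should also be hard to predict.
\emph{Control improvisation} \cite{ci} makes both demands part of a synthesis problem, through a hard constraint that must always hold, a soft constraint that must usually hold, and a bound on the probability of each behavior.
Fremont and Seshia \cite{rci} added an adversarial environment, obtaining \emph{reactive control improvisation} (RCI).
For finite alphabets and plays of a fixed length, they showed that RCI is no harder than ordinary synthesis for a range of specification types.
They asked how to extend it to infinite words and to continuous signals.
Later work has added stochastic environments \cite{erci} and costs and labels \cite{lqci}, still with finite alphabets and horizons.

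Making both extensions at once appears hopeless.
As soon as a specification relates numerical values at different times, ordinary synthesis is typically undecidable \cite{maderbacher}.
Known decidable cases restrict the syntax, for example by forbidding comparisons across time \cite{rodriguez}, allowing only order comparisons \cite{bhaskar,winkler}, or bounding chains of dependencies \cite{winkler}.
Another approach assumes that the system tolerates perturbations of a fixed positive size \cite{franzle,liu}.

In this paper we show that \emph{asking for randomness} is itself enough to give an algorithm for a large class of specifications.
We require that, against every adversary, the first $n$ outputs have density at most $\rho\gamma^n$.
Specifications are automata with finitely many registers, each of which can hold a past output for arbitrarily long.
Their guards may test the registers, the current input and the current output.
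For safety specifications we prove that, given $\gamma'>\gamma$, there is a computable $N$ such that
\begin{quote}
if it is possible to improvise for $N$ rounds at rate $\gamma$, then it is possible to improvise forever at rate $\gamma'$.
\end{quote}
The number $N$ depends only on the numerical parameters and the numbers of states and registers.
The hard constraint, the soft constraint and $\rho$ are unchanged.
For polynomial guards, it follows that improvisation is decidable up to any positive slack in the rate, although ordinary synthesis for the same specifications is undecidable.

The density bound does not by itself limit the precision of a controller.
A controller can be more random than necessary for a while, and then spend the savings on passing through an arbitrarily narrow gap.
For this reason the problem remains undecidable for reachability goals.
The main work is to show that for safety a computable amount of savings is enough.

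The closest earlier result is the thin--thick alternative of Asarin, Basset and Degorre \cite{thinthick,abd}: timed regular languages whose volume decays at most exponentially can be pumped and discretized.
That theory has no adversary and relies on the geometry of clock regions, whereas our finite-window theorem concerns games and uses no geometry.
Growth rates of sets of plays against an adversary have been studied on finite graphs as entropy games \cite{entropygames,akian}.

The paper makes the following contributions:
\begin{itemize}
\item A definition of RCI for infinite words over continuous alphabets (Sec.~\ref{sec:def}); \smallskip
\item The finite-window theorem for safety automata with output registers (Sec.~\ref{sec:exist}); \smallskip
\item For such automata with polynomial guards, an algorithm that refutes rate $\gamma$ or builds an improviser of rate $\gamma'$ (Sec.~\ref{sec:scheme}); \smallskip
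\item For LTL hard constraints with polynomial atoms that look back one output, a synthesis procedure that is complete up to the same slack (Sec.~\ref{sec:ltl}); \smallskip
\item A matching $\TOWER$ lower bound, and undecidability results explaining the restrictions above (Sec.~\ref{sec:lower}).
\end{itemize}
Section~\ref{sec:concl} collects the results and lists open questions.

\section{Background}

\subsection{Synthesis Games}

Fix a nonempty measurable space $\Sigma$ of \emph{inputs} and a probability space $(D,\mu)$ of \emph{outputs}.
In round $t$ the adversary picks $a_t\in\Sigma$ and then we pick $u_t\in D$.
A finite sequence of rounds is a \emph{history}, and an infinite one is a \emph{play}.
We write $|h|$ for the number of rounds in $h$.
Logarithms are in base 2.

\begin{definition}
A \emph{strategy} is a measurable function $\sigma(h,a,u)\ge0$ with $\int\sigma(h,a,u)\,d\mu(u)=1$ for all $h$ and $a$.
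The \emph{density} $p_\sigma$ is $1$ on the empty history and satisfies $p_\sigma(hau)=p_\sigma(h)\,\sigma(h,a,u)$.
A history is \emph{possible} if its density is positive, and a play is possible if all its prefixes are.
\end{definition}

An \emph{adversary} is a measurable map $\tau$ from histories to $\Sigma$.
Together with $\sigma$ it defines a distribution $P_{\sigma,\tau}$ on plays, under which $p_\sigma$ gives the density of the first $n$ outputs with respect to $\mu^n$.

\subsection{Register Automata}

\begin{definition}
An \emph{(output-)register automaton} has a finite set $Q$ of states and $k\ge1$ registers.
Its \emph{configurations} form the set $X=Q\times D^k$.
Its measurable transition function $\Delta$ maps $(c,a,u)\in X\times\Sigma\times D$ either to $\bot$ (failure) or to an \emph{edge} $(q',i,j)\in Q\times\{0,\dots,k\}\times\{0,\dots,d\}$.
This edge moves to $q'$, stores $u$ in register $i$ (nowhere if $i=0$), and has \emph{priority} $j$.
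We write $c\cdot au$ for the resulting configuration, or $\bot$.

A play is \emph{accepted} if its run from the initial configuration $c_0=(q_0,r_0)$ never fails and the largest priority occurring infinitely often is even.
In a \emph{safety} automaton all priorities are $0$.
\end{definition}

We assume that no register is read before it is written, so that $r_0$ may be chosen freely.
Copying between registers, or keeping the last $k$ outputs, can be simulated by recording in the state where each value is held.
We write $\top$ for a sink state that allows every output with priority $0$.

The automaton is \emph{polynomial} if $D=[0,1]^\ell$ with Lebesgue measure, $\Sigma=\R^{\ell'}$, and $\Delta$ is determined by the state and the signs of finitely many integer polynomials in the registers, the input and the output.

For measurability, all automata are assumed \emph{separable}.
This means that there are countably many measurable maps $a_j:X\to\Sigma$ such that for all $c$, $a$ and $\zeta>0$, some $\Delta(c,a_j(c),\cdot)$ agrees with $\Delta(c,a,\cdot)$ outside a set of measure $\zeta$.
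This is automatic if $\Sigma$ is countable, and also for polynomial automata (Appendix~\ref{app:abs}).

We use standard facts about semialgebraic sets: quantifier elimination takes elementary time \cite{bpr}, and semialgebraic relations have semialgebraic choice functions \cite{vdd}.
We also use that finite parity games can be solved in exponential time, with positional winning strategies \cite{zielonka}.
Put $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$.
The class $\TOWER$ consists of the problems solvable in time $\tow(f(n))$ for an elementary $f$, and hardness is under elementary reductions \cite{schmitz}.

\section{Problem Definition}\label{sec:def}

\subsection{Motivating Example}

Consider the patrolling drone of \cite{rci}, without the grid and without the time limit.
The output $u_t\in[0,1]^2$ is its position, and the input $a_t$ is the position of an intruder.
The drone must obey an acceleration limit $\|u_t-2u_{t-1}+u_{t-2}\|\le b$.
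It must also keep away from the intruder, and each time it lands it must be far from its previous landing spot.
This is a polynomial safety automaton: the registers hold recent positions and the landing spot.
Assumptions about the intruder can refer to its exact current position and to which of finitely many regions it occupied before.

We cannot ask only that each route have small probability, since any jitter gives every route probability zero.
Instead we bound the density of the first $n$ positions by $\rho\gamma^n$.
An observer who names in advance a region of area $v$ for each of the first $n$ rounds is then right throughout with probability at most $\rho(\gamma v)^n$.

\subsection{Reactive Control Improvisation over Infinite Signals}

We let one automaton monitor both functional constraints.
The soft specification is a set $S\subseteq Q$ that contains $q_0$ and cannot be re-entered once it is left.

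\begin{definition}
An \emph{RCI instance} is a tuple $\inst=(\hard,S,\epsilon,\rho,\gamma)$, where $\hard$ is a register automaton, $S$ is as above, and $\epsilon\in[0,1)$ and $\rho,\gamma\ge1$ are rational.
A strategy $\sigma$ is \emph{improvising} if it satisfies:
\begin{description}
\item[Hard constraint:] every possible play is accepted;
\item[Soft constraint:] $P_{\sigma,\tau}(\text{the run stays in }S)\ge1-\epsilon$ for every adversary $\tau$;
\item[Randomness:] $p_\sigma(h)\le\rho\gamma^{|h|}$ for every history $h$.
\end{description}
If one exists, $\inst$ is \emph{realizable}.
We call $\gamma$ the \emph{rate}, and write $\inst[\gamma']$ for the same instance with rate $\gamma'$.
\end{definition}

If $\hard$ is a safety automaton we call $\inst$ a \emph{safety instance}.
It is \emph{realizable in window $n$} if some strategy satisfies the three constraints on the first $n$ rounds.
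The randomness constraint says that $n$ rounds lose at most $\log\rho+n\log\gamma$ bits of min-entropy compared with independent noise.
For finite $D$ with the uniform measure it is a bound of the kind used in \cite{rci}, imposed at every length.

\begin{runningexample}
Let $D=[0,1]$, ignore the inputs, put $S=Q$, and require $u_t\ge u_{t-1}-s$ for $t\ge2$, where $s\le1$ is a constant.
For $s>0$, choosing uniformly from $[1-s,1]$ is improvising with $\rho=1$ and $\gamma=1/s$.
For $s=0$ there are accepted plays, but the safe sequences of length $n$ have volume $1/n!$, so no rate is achievable.
For $s<0$ one can survive about $1/|s|$ rounds and no more.
So for ordinary synthesis, no window length works for all $s$.
\end{runningexample}

\begin{definition}
The \emph{gap problem} is, given $\inst$ with $\hard$ polynomial and a rational $\gamma'>\gamma$, to answer yes if $\inst$ is realizable and no if $\inst[\gamma']$ is not.
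\end{definition}

Our algorithms support a positive answer with a \emph{finite-control improviser}.
This is an implementation of an improvising strategy that keeps the registers of $\hard$ and otherwise has finite memory.
In each round it tests fixed polynomial inequalities in the registers and the input.
Using the results and its memory, it draws a cube of a fixed grid on $D$ and a new memory state, with rational probabilities.
It then outputs a uniform point of that cube.

\section{Existence of Improvisers}\label{sec:exist}

In this section the alphabets and guards are arbitrary, and priorities play no role.

\subsection{Width and Realizability}

For measurable $g:X\to[0,1]$, put $g(\bot)=0$ and
\[
T_ag(c)=\int g(c\cdot au)\,d\mu(u),\qquad Tg(c)=\inf_{a\in\Sigma}T_ag(c).
\]
By separability the infimum may be taken over the inputs $a_j(c)$.
So $Tg$ is measurable, and nearly minimizing inputs can be chosen measurably.

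\begin{definition}
The \emph{widths} at rate $\gamma$ are $W_0=1$ and $W_{n+1}=\min(1,\gamma\,TW_n)$.
A \emph{$\gamma$-certificate} is a measurable $g:X\to[0,1]$ with $g\le\gamma\,Tg$.
It has \emph{floor} $\theta$ if its nonzero values are at least $\theta$.
\end{definition}

This is the width recursion of \cite{rci}, with integrals for sums and with a cap that enforces randomness at intermediate times.
Let $\hard^S$ be $\hard$ with every edge into $Q\setminus S$ replaced by $\bot$, and let $W^S_n$ be its widths.
Since $S$ cannot be re-entered, a certificate for $\hard^S$ is the same as a certificate for $\hard$ that vanishes at states outside $S$.

\begin{lemma}\label{lem:nec}
If a safety instance is realizable in window $n$, then $W_n(c_0)\ge1/\rho$ and $W^S_n(c_0)\ge(1-\epsilon)/\rho$.
\end{lemma}
\begin{proof}
The first inequality is the case $S=Q$, $\epsilon=0$ of the second, so we work in $\hard^S$.
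Fix $\zeta>0$.
In configuration $c$ with $j\ge1$ rounds left, let the adversary pick $a$ with $T_aW^S_{j-1}(c)\le TW^S_{j-1}(c)+\zeta$.
Put $x(h)=p_\sigma(h)/(\rho\gamma^{|h|})\le1$, and let $z(h)$ be the probability, given $h$, that the run survives all $n$ rounds.
Then
\[
x(h)z(h)=\gamma\int x(hau)\,z(hau)\,d\mu(u).
\]
By induction on $j=n-|h|$, if $h$ leads to $c$ then $x(h)z(h)\le W^S_j(c)+\zeta(\gamma+\dots+\gamma^j)$.
For the empty history the left side is at least $(1-\epsilon)/\rho$.
Now let $\zeta\to0$. \qed
\end{proof}

The converse for certificates adapts the two-budget construction of \cite{rci}.

\begin{lemma}\label{lem:suff}
A safety instance is realizable if $\hard$ has $\gamma$-certificates $g^A\le g^I$ such that $g^A$ vanishes outside $S$, $g^I(c_0)\ge1/\rho$ and $g^A(c_0)\ge(1-\epsilon)/\rho$.
\end{lemma}
\begin{proof}
In configuration $c$ the strategy keeps numbers $0\le x^A\le x$ with $x^A\le g^A(c)$ and $0<x\le g^I(c)$.
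Initially $x^A=(1-\epsilon)/\rho$ and $x=1/\rho$.
On input $a$ put
\[
y^A(u)=\frac{x^A}{\gamma\,T_ag^A(c)}\,g^A(c\cdot au),\qquad
y(u)=(1-s)\,y^A(u)+s\,g^I(c\cdot au),
\]
with $y^A=0$ if $x^A=0$.
Here $s\in[0,1]$ is least with $\gamma\int y\,d\mu=x$.
It exists because $\gamma\int y^A\,d\mu=x^A\le x\le\gamma T_ag^I(c)$.
Draw $u$ with density $\gamma y(u)/x$ and replace $(x^A,x)$ by $(y^A(u),y(u))$.
This preserves the invariants.

No possible history fails, since $y(u)=0$ when $c\cdot au=\bot$.
The density telescopes to $p_\sigma(h)=\rho\gamma^{|h|}x\le\rho\gamma^{|h|}$.
Finally, against any adversary $x^A/x$ is a martingale in $[0,1]$ that starts at $1-\epsilon$ and is zero once the run leaves $S$.
So the run stays in $S$ with probability at least $1-\epsilon$. \qed
\end{proof}

Our main theorem connects the finite widths of Lemma~\ref{lem:nec} to the certificates of Lemma~\ref{lem:suff}.

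\begin{theorem}\label{thm:window}
Given $k,m,\epsilon,\rho$ and $\gamma<\gamma'$, one can compute $N$ with the following property.
Let $\inst=(\hard,S,\epsilon,\rho,\gamma)$ be any safety instance with $k$ output registers and $m$ states, over any alphabets.
If $\inst$ is realizable in window $N$, then $\inst[\gamma']$ is realizable.
\end{theorem}

\subsection{From a Finite Window to Infinite Plays: Discussion}

In a finite game a long play repeats a position.
Here configurations need never repeat, and since the guards are arbitrary, nearby configurations need not behave alike.

Instead we compare the two rates.
Suppose that we can last a long time at rate $\gamma$, but not forever at the more generous rate $\gamma'$.
Rank each configuration by how long we can last at rate $\gamma'$.
The slack between the rates implies that, for a suitable input, a fixed share of our good outputs strictly lowers the rank.
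So there are long runs of decreasing rank whose volume is only exponentially small.
But with finitely many registers, \emph{any} function of the configuration decreases along a long run with superexponentially small probability.

\begin{runningexample}
For $s<0$ the outputs must increase, and $n$ independent samples do so with probability at most $1/n!$.
Hence $W_n(c_0)\le\gamma^n/n!$, and a single window length refutes all $s\le0$.
\end{runningexample}

With several registers the decay can be much slower, because some registers can be left alone for a long time.
We handle this by induction on the number of registers being written.

\subsection{From a Finite Window to Infinite Plays: Details}

The \emph{free walk} on $X$ ignores the guards.
In each step it independently draws a uniform state $q'$, a uniform $i\in\{0,\dots,k\}$ and $u\sim\mu$.
It moves to $q'$ and stores $u$ in register $i$ (nowhere if $i=0$).

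\begin{lemma}\label{lem:descent}
Let $|Q|=m$ and $\xi\in(0,1)$.
For $0\le j\le k$ put $\xi_j=\xi^{2^{k-j}}$, and define
\[
L_0=m,\qquad L_j=2L_{j-1}\big\lceil3\,\xi_0^{-L_{j-1}}\big\rceil .
\]
For every measurable $f:X\to\R\cup\{\infty\}$ and every starting point, $f$ strictly decreases in each of the first $L_k$ steps of the free walk with probability at most $\xi^{L_k}$.
\end{lemma}
\begin{proof}
Condition on the sequence of indices $i$.
We show by induction on $j$ that if a sequence of length $L_j$ writes to at most $j$ registers, then from any starting point $f$ decreases throughout with probability at most $\xi_j^{L_j}$.
For $j=0$ only $m$ configurations are available, so the probability is zero.

For $j\ge1$ put $L=L_{j-1}$ and $t=\lceil3\xi_0^{-L}\rceil$, and cut the sequence into $2t$ blocks of length $L$.
Suppose first that at least $t$ blocks write to fewer than $j$ registers.
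By the Markov property and the induction hypothesis, the probability is at most $\xi_{j-1}^{Lt}=\xi_j^{L_j}$.

Otherwise at least $t$ blocks overwrite every register that the whole sequence writes to.
At the end of such a block, the state and these registers consist of samples drawn inside the block, and the other registers have their starting values.
So the configurations at the ends of these blocks are independent and identically distributed.
By symmetry, $t$ of them have strictly decreasing values of $f$ with probability at most
\[
1/t!\le(3/t)^t\le\xi_0^{Lt}\le\xi_j^{L_j}. \tag*{\qed}
\]
\end{proof}

\begin{lemma}\label{lem:key}
Given $k$, $m$ and rationals $\alpha\in(0,1]$ and $1\le\gamma<\gamma'$, one can compute $N$ and $\theta>0$ such that every automaton with $k$ registers and $m$ states has a $\gamma'$-certificate $U$ with floor $\theta$ satisfying
\[
W_N(c)\ge\alpha\ \Longrightarrow\ U(c)\ge W_N(c).
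\]
Here $W_N$ is the width at rate $\gamma$.
\end{lemma}
\begin{proof}
Put
\[
\beta=\frac{\gamma+\gamma'}{2\gamma},\qquad
\eta=\frac1{\beta\gamma}-\frac1{\gamma'},\qquad
\kappa=\frac{m(k+1)}{\eta},\qquad
\xi=\frac1{2\kappa}.
\]
Then $\beta>1$, $0<\eta<1$ and $\kappa>1$.
Take $L_k$ from Lemma~\ref{lem:descent}, and let $n$ be its least multiple with $2^{-n}\le\alpha/3$.
Put $\theta=\alpha/(3n\kappa^n)$, and let $N$ be least with $\beta^{-N}<\theta$.

\emph{An approximate certificate.}
Let $g=\max_{0\le j\le N}\beta^{j-N}W_j$, so that $W_N\le g\le1$.
If $g(c)\ge\theta$, the maximum is attained at some $j\ge1$.
As $T$ is monotone and positively homogeneous,
\begin{equation}\label{eq:approx}
g(c)\le\beta^{j-N}\gamma\,TW_{j-1}(c)\le\beta\gamma\,Tg(c).
\end{equation}

\emph{An exact certificate.}
Let $U_0=1$.
Let $U_{j+1}$ be $\min(1,\gamma'TU_j)$ with all values below $\theta$ replaced by $0$.
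This update is monotone, so the $U_j$ decrease to a limit $U$ with values in $\{0\}\cup[\theta,1]$.
For all $a$ and $j$ we have $U\le\gamma'T_aU_j$.
By dominated convergence, $U$ is a $\gamma'$-certificate.

\emph{Comparing the two.}
Let $f(c)$ be the least $j$ with $U_j(c)<g(c)$, or $\infty$ if there is none.
If $f(c)=\infty$ then $U(c)\ge g(c)\ge W_N(c)$.
So it is enough to show that $f(c)<\infty$ implies $g(c)<\alpha$.

Since $g\le1$, a finite value of $f(c)$ has the form $j+1$.
Suppose also that $g(c)\ge\theta$.
Then $\gamma'TU_j(c)<g(c)$, for otherwise $U_{j+1}(c)\ge g(c)$.
Choose $a$ with $T_aU_j(c)<g(c)/\gamma'$.
We have $g-U_j\le g\,\one_{f\le j}$ everywhere, so \eqref{eq:approx} gives
\[
T_a\big(g\,\one_{f\le j}\big)(c)\ \ge\ T_ag(c)-T_aU_j(c)\ \ge\ \eta\,g(c).
\]
Let $c'$ be the result of one step of the free walk from $c$.
Every edge uses one of the $m(k+1)$ pairs $(q',i)$, so $T_a\varphi(c)\le m(k+1)\,\E[\varphi(c')]$ for all $\varphi\ge0$.
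Adding $\theta$ to cover the case $g(c)<\theta$, we obtain
\[
g(c)\le\theta+\kappa\,\E\big[g(c')\,\one_{f(c')<f(c)}\big]\qquad\text{whenever }f(c)<\infty .
\]
This applies again to each $c'$ that contributes to the expectation.
Iterate it $n$ times, and apply Lemma~\ref{lem:descent} to each of the $n/L_k$ consecutive stretches of the walk:
\[
g(c)\le\theta(1+\kappa+\dots+\kappa^{n-1})+\kappa^n\xi^n\le\frac\alpha3+2^{-n}<\alpha. \tag*{\qed}
\]
\end{proof}

\begin{proof}[of Theorem~\ref{thm:window}]
Apply Lemma~\ref{lem:key} with $\alpha=(1-\epsilon)/\rho$ to $\hard$ and $\hard^S$, obtaining $U$ and $U^S$.
By Lemma~\ref{lem:nec}, $U(c_0)\ge1/\rho$ and $U^S(c_0)\ge(1-\epsilon)/\rho$.
The maximum of two certificates is a certificate.
So $g^A=U^S$ and $g^I=\max(U,U^S)$ satisfy Lemma~\ref{lem:suff} at rate $\gamma'$.
Note that both have floor $\theta$. \qed
\end{proof}

\section{Polynomial Safety Specifications}\label{sec:scheme}

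A certificate with a floor survives the loss of a small set of outputs in every round.
For polynomial automata, giving up such a set is enough to make the game finite.

\begin{lemma}\label{lem:abs}
Given a polynomial automaton $\hard$ and a rational $\delta\in(0,1)$, one can compute in elementary time a partition $\cubes$ of $D$ into equal cubes, a nonempty set $\Good\subseteq\cubes^k$, and a polynomial automaton $\hard_\delta$ obtained from $\hard$ by redirecting some transitions to $\bot$, with the following properties.
Call $\{q\}\times B_1\times\dots\times B_k$ a \emph{cell} if $(B_1,\dots,B_k)\in\Good$.
For every $c$ lying in a cell:
\begin{enumerate}
\item for each $a$, the redirected outputs have measure at most $\delta$, and all successors of $c$ in $\hard_\delta$ lie in cells;
\item for each $a$, the transition of $\hard_\delta$ depends only on the cube containing $u$; we call this map from cubes to edges or $\bot$ the \emph{menu} of $(c,a)$;
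\item the set of menus obtained as $a$ varies depends only on the cell of $c$.
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:abs}.
A cell, a menu and a cube determine the next cell.
Since $r_0$ is immaterial, we always take $c_0$ to lie in a cell.

\begin{theorem}\label{thm:scheme}
There is an algorithm which, given a safety instance $\inst$ with a polynomial output-register automaton and a rational $\gamma'>\gamma$, either correctly reports that $\inst$ is not realizable or returns a finite-control improviser for $\inst[\gamma']$.
Its running time is a tower of $k+O(1)$ exponentials in the input size.
\end{theorem}
\begin{proof}
Take equally spaced $\gamma<\gamma_1<\gamma_2<\gamma'$.
Let $\theta$ be the floor from the proof of Theorem~\ref{thm:window} for the rates $\gamma$ and $\gamma_1$.
Apply Lemma~\ref{lem:abs} with $\delta=\theta(1/\gamma_1-1/\gamma_2)$.
We look for $\gamma_2$-certificates $g^A\le g^I$ of $\hard_\delta$ that are constant on cells, vanish elsewhere, and satisfy the hypotheses of Lemma~\ref{lem:suff}.
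This is a finite system of rational linear inequalities, in which each certificate has one inequality per cell and menu.

\emph{If $\inst$ is realizable, the system has a solution.}
Let $g$ be either of the two $\gamma_1$-certificates with floor $\theta$ from the proof of Theorem~\ref{thm:window}, and let $\bar g$ be its supremum over each cell.
Fix a cell, one of its menus, and $c$ in the cell with $g(c)>0$.
Some input $a$ has this menu at $c$.
The average of $\bar g$ over the successors given by the menu is therefore at least
\[
T_ag(c)-\delta\ \ge\ g(c)/\gamma_1-\delta\ \ge\ g(c)/\gamma_2 .
\]
Taking the supremum over $c$ shows that $\bar g$ is a $\gamma_2$-certificate of $\hard_\delta$.
The other hypotheses of Lemma~\ref{lem:suff} are preserved by taking suprema.

\emph{A solution gives an improviser.}
Take a rational solution and apply Lemma~\ref{lem:suff} to $\hard_\delta$ at rate $\gamma_2$.
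The resulting densities are constant on cubes, and the numbers $x^A,x$ are rational and determined by the menus and cubes seen so far.
Follow this strategy for $n_0$ rounds, where $(\gamma'/\gamma_2)^{n_0}\ge2$.
This needs only finite memory.
Then choose $g=g^A$ with probability $x^A/x$ and $g=g^I$ otherwise.
From then on use the memoryless density $g(c\cdot au)/T_ag(c)$, computed in $\hard_\delta$.

This keeps $g$ positive, so the run never fails.
By the martingale property $g^A$ is chosen with total probability $1-\epsilon$, and in that case the run stays in $S$.
The memoryless density is at most $\gamma_2\,g(c\cdot au)/g(c)$.
So $n$ further rounds from $c$ multiply the density of the history by at most $\gamma_2^n/g(c)$.
At the switch we have $g^A(c)\ge x^A$ and $g^I(c)\ge x$.
Hence each of the two choices, weighted by its probability, contributes a factor of at most $\gamma_2^n/x$.
A history of length $n_0+n$ thus has density at most
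\[
\rho\gamma_2^{n_0}x\cdot2\gamma_2^n/x\le\rho(\gamma')^{n_0+n}.
\]

Finally, $L_k$ and $1/\theta$ are bounded by towers of height $k+O(1)$, and the remaining steps take elementary time in the input size and $1/\theta$. \qed
\end{proof}

\section{Temporal Logics and Liveness}\label{sec:ltl}

We now allow priorities and drop the soft constraint, so $S=Q$ throughout this section.
Call an automaton \emph{one-step} if $k=1$ and every edge stores the output.
Consider LTL formulas whose atoms are polynomial inequalities in $u_{t-1}$, $a_t$ and $u_t$, where $u_0$ is a rational constant.
The usual translation to deterministic parity automata \cite{piterman} turns each of them into a one-step polynomial automaton.

We track the use of randomness by an auxiliary game, in the style of Martin's game for measure (see \cite{measuregame}).

\begin{definition}
The \emph{load game} $\game(\gamma,\theta)$, for $\theta\in[0,1]$, has positions $(c,x)\in X\times(0,1]$, where $x$ is the \emph{load}.
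The adversary picks $a$.
We pick a measurable $y:D\to\{0\}\cup[\theta,1]$ that vanishes where $c\cdot au=\bot$ and satisfies $\gamma\int y\,d\mu\ge x$.
The adversary picks $u$ with $y(u)>0$, and the game moves to $(c\cdot au,y(u))$.
We win if we always have a move and the parity condition holds.
\end{definition}

An improvising strategy wins $\game(\gamma,0)$ from $(c_0,1/\rho)$ by playing $y(u)=x\,\sigma(h,a,u)/\gamma$.
A small load means large savings, so a positive floor $\theta$ limits how much can be saved.
With such a floor the game can be discretized.

\begin{lemma}\label{lem:finite}
Let $\hard$ be polynomial, and let $\gamma<\gamma'$ and $0<\theta\le x_0\le1$ be rational.
In elementary time one can either conclude that we do not win $\game(\gamma,\theta)$ from $(c_0,x_0)$, or build a finite-control strategy $\sigma$ whose possible plays are all accepted and which satisfies
\[
p_\sigma(h)\le(\gamma')^{|h|}/x_0,\qquad p_\sigma(hh')\le p_\sigma(h)\,(\gamma')^{|h'|}/\theta\qquad\text{for all }h,h'.
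\]
\end{lemma}
\begin{proof}
Put $\beta=(\gamma+\gamma')/(2\gamma)$ and apply Lemma~\ref{lem:abs} with $\delta=\theta(1/\gamma-\beta/\gamma')$.
Take a finite set $\Lambda\subseteq[\theta,1]$ of rationals that contains $\theta$, $x_0$ and $1$ and has consecutive ratios at most $\beta$.
Write $\lfloor y\rfloor$ for $y$ rounded down to $\Lambda\cup\{0\}$.

Consider the finite parity game whose positions are pairs of a cell and a load $x\in\Lambda$.
The adversary picks a menu.
We pick $\bar y:\cubes\to\Lambda\cup\{0\}$, zero on failing cubes, with $\gamma'\sum_B\mu(B)\bar y(B)\ge x$.
The adversary picks a cube $B$ with $\bar y(B)>0$, and $\bar y(B)$ is the new load.

Suppose that we win $\game(\gamma,\theta)$.
We then win the finite game by maintaining a position $(c,x')$ of a winning play, with $c$ in the current cell and $x'\ge x$.
Given a menu, choose an input having this menu at $c$, and let $y$ be the winning reply.
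On the cubes that do not fail, put $\bar y(B)=\max_{u\in B}\lfloor y(u)\rfloor$.
Then
\[
\sum_B\mu(B)\bar y(B)\ge(x/\gamma-\delta)/\beta\ge x/\gamma'.
\]
When the adversary picks $B$, continue with a maximizing $u\in B$.
The two plays have the same priorities.

Conversely, given a positional winning strategy in the finite game, draw $B$ with probability proportional to $\bar y(B)$ and output a uniform point of $B$.
Every possible play is accepted.
The density in each round is at most $\gamma'\bar y(B)/x$, and both bounds follow by telescoping. \qed
\end{proof}

One way to obtain a floor is to forbid saving.
Say that $\sigma$ is \emph{uniformly} improvising if it is improvising and $p_\sigma(hh')\le p_\sigma(h)\,\rho\gamma^{|h'|}$ for all $h,h'$.

\begin{corollary}\label{cor:uniform}
Let $\inst$ have any polynomial output-register automaton and $S=Q$, and let $\gamma'>\gamma$ be rational.
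In elementary time one can either conclude that $\inst$ has no uniformly improvising strategy, or build a finite-control one for $\inst[\gamma']$.
\end{corollary}
\begin{proof}
A uniformly improvising strategy wins $\game(\gamma,1/\rho)$ from $(c_0,1/\rho)$: play $y=\max(1/\rho,x\sigma/\gamma)$ where $\sigma>0$, and $y=0$ elsewhere.
The load after a history is then the maximum of $p_\sigma(hh')/(p_\sigma(h)\rho\gamma^{|h'|})$ over all ways to write it as $hh'$, which is at most $1$.
Apply Lemma~\ref{lem:finite} with $\theta=x_0=1/\rho$. \qed
\end{proof}

For one-step automata no such strengthening is needed, because some floor always exists.

\begin{lemma}\label{lem:floor}
Let $\hard$ be a one-step automaton over any alphabets, and let $\gamma'>\gamma$.
If we win $\game(\gamma,0)$ from $(c_0,x_0)$, then we win $\game(\gamma',\theta)$ from $(c_0,x_0)$ for some $\theta>0$.
\end{lemma}

The proof, in Appendix~\ref{app:floor}, is an induction on priorities with Lemma~\ref{lem:key} as its base case.

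\begin{theorem}\label{thm:ltl}
There is a procedure that takes an instance $\inst$ with a one-step polynomial automaton and $S=Q$, and a rational $\gamma'>\gamma$.
It halts whenever $\inst$ is realizable, and whenever it halts it returns a finite-control improviser for $\inst[\gamma']$.
\end{theorem}
\begin{proof}
Take $\gamma<\gamma_1<\gamma'$.
For $j=0,1,2,\dots$, run Lemma~\ref{lem:finite} with rates $\gamma_1<\gamma'$, $x_0=1/\rho$ and $\theta=2^{-j}/\rho$, until it returns a strategy.
If $\inst$ is realizable, Lemma~\ref{lem:floor} shows that this happens. \qed
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The tower in Theorems~\ref{thm:window} and~\ref{thm:scheme} cannot be avoided.
A loop that runs for $M$ rounds saves about $M$ bits, and these can pay for one step of a loop that runs exponentially longer.

\begin{theorem}\label{thm:tower}
The gap problem for polynomial safety automata is $\TOWER$-complete.
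Hardness holds without inputs or soft constraints, for $\rho=1$, $\gamma=2$ and any $\gamma'>2$.
Moreover, there are such instances with $O(n)$ registers and $O(n^2)$ states that are realizable in window $\tow(n)$ but have no accepted play.
\end{theorem}

The next theorem gives the comparison with ordinary synthesis and explains our restrictions.
Call a procedure \emph{complete} for a class of instances if it halts whenever $\inst$ is realizable, and only when $\inst[\gamma']$ is.

\begin{theorem}\label{thm:undec}
The following hold for polynomial automata with $S=Q$.
\begin{enumerate}
\item For one-step safety automata, the specifications realizable in the ordinary sense are not recursively enumerable.
\item For one-step safety automata, realizability of an RCI instance (with no gap) is undecidable.
\item For one-step automata with a reachability goal, the gap problem is undecidable.
\item For B\"uchi automata with one register, which need not be overwritten in every round, there is no complete procedure.
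\item For safety automata that may store inputs, there is no complete procedure.
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:lower}.

\section{Conclusion}\label{sec:concl}

We extended reactive control improvisation to infinite sequences of real outputs.
For safety automata with output registers, a finite window determines realizability up to any positive slack in the rate, whatever the guards are.
With polynomial guards this gives a synthesis algorithm in a setting where ordinary synthesis has none.
Table~\ref{tab:results} summarizes the results.

\begin{table}[tb]
\caption{Improvisation up to a positive slack in the rate, for polynomial guards.
Ordinary synthesis is undecidable in every row.
Soft constraints are allowed in the first row.}\label{tab:results}
\centering
\setlength{\tabcolsep}{5pt}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l|l|l||l}
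\textbf{Goal} & \textbf{Stored values} & \textbf{Randomness} & \textbf{Gap problem}\\
\hline\hline
safety & any outputs & standard & $\TOWER$-complete\\
parity & any outputs & uniform & elementary time\\
parity & previous output & standard & undecidable; complete procedure\\
parity & any outputs & standard & no complete procedure\\
safety & inputs & standard & no complete procedure
\end{tabular}
\end{table}

The worst-case bounds are far too large to use directly.
However, a solution of the linear system in Theorem~\ref{thm:scheme} gives a correct improviser for any $\delta$, so an implementation could start with a coarse grid and refine it.
We have not treated soft constraints together with liveness, or signals in continuous time.
It would also be useful to find conditions on the environment under which its inputs can be stored.

\appendix

\section{Detailed Proofs}

\subsection{Finite Abstraction}\label{app:abs}

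The \emph{$M$-grid} partitions a unit cube into cubes of side $1/M$.

\begin{lemma}\label{lem:grid}
A real polynomial $P$ of degree at most $b\ge1$ on $[0,1]^n$ has constant sign on all but a fraction $4n(2nb^2/M)^{1/b}$ of the cubes of the $M$-grid.
\end{lemma}
\begin{proof}
We may assume $P\neq0$ and normalize $\sup|P|=1$ on $[0,1]^n$.
Markov's inequality for polynomials bounds each partial derivative by $2b^2$.
A cube on which the sign is not constant contains a zero, so $|P|\le2nb^2/M$ on the union $F$ of these cubes.
The Brudnyi--Ganzburg inequality \cite{bg} states that $\sup_{[0,1]^n}|P|\le(4n/\mathrm{vol}\,F)^b\sup_F|P|$ for every $F\subseteq[0,1]^n$ of positive volume.
Rearranging gives the bound. \qed
\end{proof}

Fix a polynomial automaton and $M$.
The \emph{sketch} of $(c,a)$ is the partial map that records the value of $\Delta(c,a,\cdot)$ on those cubes of the $M$-grid where it is constant.
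Lemma~\ref{lem:grid} does not depend on the coefficients.
So, for a computable $M$, every sketch is defined outside a set of any prescribed positive measure.
There are finitely many sketches, and by quantifier elimination the pairs $(c,a)$ with a given sketch form a computable semialgebraic set.

This proves separability.
For each $M$ and each sketch, take a semialgebraic map that sends $c$ to an input with this sketch whenever there is one.

\begin{proof}[of Lemma~\ref{lem:abs}]
Choose $M$ so that sketches are undefined on measure at most $\delta/2$, and put $\eta=\delta/(k2^{k+1})$.
The \emph{profile} of $r\in D^k$ lists, for each state $q$, the sketches that occur at $(q,r)$.
It is determined by the signs of finitely many computable polynomials in $r$.
For a grid $\cubes$, call $C\in\cubes^k$ \emph{bad} if the profile is not constant on the corresponding box.
By Lemma~\ref{lem:grid}, we can compute a grid $\cubes$ refining the $M$-grid for which the fraction of bad tuples is less than $\eta^k/2^{k+1}$.

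For $J\subseteq\{1,\dots,k\}$, let $b_J(C)$ be the probability of obtaining a bad tuple when the coordinates of $C$ in $J$ are resampled uniformly.
Put
\[
\Good=\{C:\ b_J(C)\le\eta^{|J|}/2\ \text{ for all }J\}.
\]
Taking $J=\emptyset$ shows that no tuple in $\Good$ is bad.
The mean of each $b_J$ is the fraction of bad tuples, so Markov's inequality and a union bound show that $\Good$ is nonempty.

Let $C\in\Good$, and let $C[i:=B]$ be $C$ with coordinate $i$ replaced by a uniform cube $B$.
If $i\in J$ then $b_J(C[i:=B])=b_J(C)$.
If $i\notin J$ then $b_J(C[i:=B])$ has mean $b_{J\cup\{i\}}(C)\le\eta^{|J|+1}/2$, so it exceeds $\eta^{|J|}/2$ with probability at most $\eta$.
Hence all but a fraction $k2^k\eta=\delta/2$ of the cubes $B$ satisfy $C[i:=B]\in\Good$ for every $i$.

At a configuration in a cell, let $\hard_\delta$ fail on these exceptional cubes and wherever the sketch is undefined.
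Outside the cells let it always fail.
Properties 1 and 2 hold by construction.
The menu is determined by the cell and the sketch, and the profile is constant on each cell, so property 3 holds too. \qed
\end{proof}

\subsection{Existence of a Floor}\label{app:floor}

The induction below follows Zielonka's recursion \cite{zielonka}.
The alternation between saving and making progress is familiar from energy parity games \cite{energy}.

\begin{proof}[of Lemma~\ref{lem:floor}]
Let $\nu$ be the product of counting measure and $\mu$ on $X=Q\times D$.
Every edge stores the output, so $\mu\{u:c\cdot au\in Y\}\le\nu(Y)$ for all $c$, $a$ and measurable $Y$.
Lowering the load or the floor, or raising the rate, preserves winning.
We use three further facts.
\begin{description}
\item[Scaling.] Multiplying all our moves by $s\in(0,1]$ turns a win in $\game(\gamma,\theta)$ from $(c,x)$ into a win in $\game(\gamma,s\theta)$ from $(c,sx)$, with all loads at most $s$.
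\item[Dodging.] Let $\gamma_1\le\gamma_2$ and $x\ge\theta$. A move that is legal at rate $\gamma_1$ and load $x$ remains legal at rate $\gamma_2$ after being set to zero on outputs of measure at most $\theta(1/\gamma_1-1/\gamma_2)$. In particular, $\nu$-null sets can be avoided at no cost.
\item[Width.] Let $w=\inf_nW_n$ at rate $\gamma$. The $W_n$ decrease, so $w$ is a $\gamma$-certificate by dominated convergence. If we win $\game(\gamma,0)$ from $(c,x)$, then $x\le W_n(c)$ by induction on $n$, so $x\le w(c)$.
\end{description}

Let $Z$ be the set of $c$ from which we win $\game(\gamma,0)$ with some load.
Call a measurable set $Y$ \emph{$\gamma'$-solid} with \emph{witness} $\theta>0$ if we win $\game(\gamma',\theta)$ from $(c,\theta)$ for all $c\in Y$.
Finite unions of solid sets are solid.
We prove the following for all one-step automata and all $\gamma<\gamma'$, by induction on the bound $d$ on priorities:
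\begin{equation}\tag{$*$}
Z\text{ is covered by an increasing sequence of $\gamma'$-solid sets.}
\end{equation}
The auxiliary automata below remain separable, because their transitions are measurable functions of the configuration, the output and the original transition.
Fix rationals $\gamma<\gamma_1<\gamma_2<\gamma'$.

\smallskip
\emph{Case $d=0$.}
The sets $\{w\ge1/j\}$ cover $Z$.
Each is solid: take $U$ from Lemma~\ref{lem:key} with $\alpha=1/j$ and always play $y(u)=U(c\cdot au)$.

\smallskip
\emph{Case $d$ odd.}
Choose increasing $\gamma'$-solid sets $R_j$ whose union $R$ has the largest possible measure.
Obtain $\hard'$ by redirecting all transitions into $R$ to $\top$ with priority $0$, and all other transitions of priority $d$ to $\bot$.
By induction, the configurations of $X$ that are winning in $\hard'$ at rate $\gamma$ are covered by increasing sets $Y_l\subseteq X$ that are $\gamma_1$-solid in $\hard'$.
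Let $Y$ be their union.

Each $Y_l$ is $\gamma'$-solid in $\hard$.
To see this, let $\theta$ be its witness in $\hard'$, and choose $j$ with $\nu(R\setminus R_j)\le\theta(1/\gamma_1-1/\gamma')$.
Let $\theta'$ be a witness for $R_j$.
Follow the strategy for $\hard'$, dodging $R\setminus R_j$ and scaling by $\theta'$.
If a transition enters $R$, it enters $R_j$ with load at most $\theta'$, and we switch to the strategy for $R_j$.
Otherwise the play is a winning play of $\hard'$ with the same priorities.
So $\theta\theta'$ is a witness.
By the maximality of $R$, the set $Y\setminus R$ is null.

Suppose that $c\in Z\setminus Y$.
Take a winning strategy in $\game(\gamma,0)$ from $c$ that avoids $Y\setminus R$.
If no play of this strategy took a transition of priority $d$ to a configuration outside $R$, it would also win in $\hard'$, contradicting $c\notin Y$.
So some play takes such a transition.
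Its target lies outside $Y$, and the rest of the strategy wins from there.
Repeating the argument gives a play of the strategy on which $d$ occurs infinitely often, which is impossible.
Hence $Z\subseteq Y$.

\smallskip
\emph{Case $d\ge2$ even.}
Let $Z_*$ be a measurable subset of $Z$ of the largest possible measure.
The successors allowed by any move of a winning strategy form a measurable subset of $Z$, so almost all of them lie in $Z_*$.
We may therefore redirect all transitions into $X\setminus Z_*$ to $\bot$ without changing the winning positions of $\game(\gamma,0)$.
We work with this automaton from now on, since a win in it is also a win in the original.

We have $w>0$ on $Z$.
Choose a rational $\alpha\in(0,1]$ so small that $K=\{c\in Z_*:w(c)\ge\alpha\}$ satisfies $\nu(Z_*\setminus K)\le1/(2\gamma)$.
From any position with $x<w(c)$ we can force a transition into $K$.
Indeed, if $x\le w(c)-2^{-n-1}$, play
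\[
y(u)=\begin{cases}w(c\cdot au)&\text{if }c\cdot au\in K,\\ \max\big(0,\ w(c\cdot au)-2^{-n}\big)&\text{otherwise.}\end{cases}
\]
Then $\gamma\int y\,d\mu\ge w(c)-\gamma2^{-n}\nu(Z_*\setminus K)\ge x$.
If the play does not enter $K$, the same condition holds with $n-1$ in place of $n$.
For $n=0$ the move allows only successors in $K$.

Build $\hard'$ from $\top$ and two copies of $\hard$.
In the first copy, transitions of priority $d$ get priority $0$ and lead to the second copy.
In the second copy all transitions have priority $1$, and those into $K$ lead to $\top$.
Every $c\in Z$ is winning in the first copy.
To win, follow a winning strategy for $\hard$ scaled by $1/2$.
If priority $d$ occurs, then $x<w(c)$ at the next position, and we force a transition into $K$.

By induction, $Z$ is covered by increasing sets $Y_j$ that are $\gamma_1$-solid in the first copy of $\hard'$, with witnesses $\theta_j$.
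Let $U$ be the $\gamma_1$-certificate of $\hard$ given by Lemma~\ref{lem:key} for $\alpha$, and let $\theta$ be its floor.
Then $U\ge w$ wherever $w\ge\alpha$.
For all large $j$ we have $\nu(Z_*\setminus Y_j)\le\theta(1/\gamma_1-1/\gamma_2)$.
Fix such a $j$, put $s=\gamma_2/\gamma'$, and choose $n\ge1$ with $s^n\le\alpha\theta_j$.
At rate $\gamma'$ we alternate between two phases.
\begin{description}
\item[Rest.] This phase starts with $x\le U(c)$ and lasts $n$ rounds.
In its $t$-th round play $y(u)=s^tU(c\cdot au)$ if $c\cdot au\in Y_j$, and $y(u)=0$ otherwise.
This is legal, since $\gamma'\int y\,d\mu\ge\gamma's^tU(c)/\gamma_2=s^{t-1}U(c)$.
The phase ends in $Y_j$ with load at most $\alpha\theta_j$.
\item[Work.] This phase starts in $Y_j$ with load at most $\alpha\theta_j$.
Follow the strategy for $\hard'$ scaled by $\alpha$ until $\hard'$ reaches $\top$.
At that point priority $d$ has occurred in $\hard$, we have $c\in K$, and $x\le\alpha\le U(c)$.
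\end{description}
If infinitely many work phases end, then $d$ occurs infinitely often.
A work phase that never ends is a winning play of $\hard'$ that avoids $\top$.
It therefore stays in the first copy and is winning in $\hard$.
All nonzero values of our moves are at least $s^n\theta$.
So $Y_j$ is $\gamma'$-solid in $\hard$, which proves $(*)$.

\smallskip
To deduce the lemma, increase $d$ if necessary so that the last case applies, and choose $\alpha\le x_0$ there.
Then $U(c_0)\ge w(c_0)\ge x_0$, so we win from $(c_0,x_0)$ by starting with a rest phase. \qed
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

We use $D=[0,1]^3$ and $\rho=1$.
Each round \emph{earns} $\log\gamma$ bits, and choosing uniformly from a set of volume $v$ \emph{costs} $\log(1/v)$ bits.
The randomness constraint says that the balance is never negative.

\paragraph{Simulating a counter machine.}
We simulate a deterministic two-counter machine \cite{minsky}, started with zero counters, using guards of positive volume.
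That tolerances need not prevent such simulations was observed in \cite{hr}.
Outputs are triples $(x_1,x_2,z)$.
The first must have $x_1,x_2\in[1/4,9/32]$ and $z\in[1/16,1/8]$.
Each machine step requires the next output to satisfy
\[
z'\in[z/4,\ z/2],\qquad x_i'\in[f_ix_i,\ (1+z)f_ix_i],
\]
where $f_i$ is $1/2$, $1$ or $2$ according as counter $i$ is incremented, unchanged or decremented.

The values of $z$ sum to at most $1/4$, and $\frac98e^{1/4}<\frac32$.
So a counter of value $n$ is always represented by a number in $[1,\frac32]\cdot2^{-n-2}$, and it is zero exactly when $x_i\ge1/4$.
Thus a one-step automaton can enforce the simulation.
The first output costs $14$ bits and step $j$ costs at most $8j+12$ bits.
Hence $t\ge1$ steps cost at most $34t^2$ bits in total.

\begin{proof}[of Theorem~\ref{thm:tower}]
The upper bound is Theorem~\ref{thm:scheme}.
Two-counter machines simulate Turing machines with elementary overhead.
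So it is $\TOWER$-hard to decide, given $n$ in unary and a two-counter machine that halts within $\tow(n)$ steps, whether it accepts.

We describe the automaton as a program, in which any output that violates a requirement leads to $\bot$.
It stores numbers $e_1,\dots,e_n$, and we put $e_0=1/64$ and $E_j=1/e_j$.
\begin{description}
\item[$\textsc{Wait}_0$:] allow arbitrary outputs for $E_0^3$ rounds.
\item[$\textsc{Wait}_j$:] start with $v_j=0$. While $v_j\le1/2$, call $\textsc{Wait}_{j-1}$ and then require a new value of $v_j$ in $[v_j+e_j^4,\ v_j+2e_j^4]$.
\item[$\textsc{Grow}_j$:] call $\textsc{Wait}_j$. Start with $v=0$ and $e_{j+1}=1$. While $v\le1/2$, require new values of $v$ in $[v+e_j,\ v+2e_j]$ and of $e_{j+1}$ in $[e_{j+1}/4,\ e_{j+1}/2]$.
\end{description}
The automaton runs $\textsc{Grow}_0,\dots,\textsc{Grow}_{n-1}$, then $\textsc{Wait}_n$, and then the simulation.
It moves to $\top$ if the machine accepts and to $\bot$ if it rejects.
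The call stack is determined by the outermost and innermost active procedures.
So $O(n^2)$ states and $O(n)$ registers suffice.

All loops terminate.
Hence no play is accepted if the machine rejects.

Now let $\gamma=2$ and choose uniformly among the permitted outputs.
The loop of $\textsc{Grow}_j$ has between $E_j/4$ and $E_j$ iterations, so
\[
2^{E_j/4}\le E_{j+1}\le4^{E_j}.
\]
It follows that $E_j\ge64$ and $E_{j+1}/8\ge2^{E_j/8}$, and so $E_n\ge\tow(n)$.

We claim that $\textsc{Wait}_j$ gains at least $E_j^3$ bits and never takes the balance below its starting value.
This is clear for $j=0$.
For $j\ge1$, each iteration first gains at least $E_{j-1}^3$ bits and then spends $4\log E_j\le8E_{j-1}$ bits, for a net gain of at least one bit.
There are at least $E_j^4/4\ge E_j^3$ iterations, which proves the claim.

Each iteration of the loop in $\textsc{Grow}_j$ costs at most $\log E_j+2E_j\le3E_j$ bits.
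So the whole loop costs at most $3E_j^2\le E_j^3$ bits and is paid for by the preceding call.
The simulation costs at most $34E_n^2\le E_n^3$ bits and is paid for by $\textsc{Wait}_n$.
Thus the instance is realizable if the machine accepts.

Finally, $\textsc{Wait}_n$ lasts more than $\tow(n)$ rounds.
A machine that rejects immediately therefore gives the last claim. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:undec}]
Each part is a reduction from the halting problem for two-counter machines.
\begin{enumerate}
\item Run the simulation, and fail if a guard is violated or the machine halts.
An accepted play exists if and only if the machine never halts.

\item Run the simulation, moving to $\top$ if a guard is violated and to $\bot$ if the machine halts.
Put $\gamma=1$.
If the machine never halts, uniform noise is improvising.
If it halts, the failing output sequences of some length have positive volume.
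A density bounded by $1$ that vanishes on them cannot integrate to $1$.

\item Let the automaton \emph{idle} until the first coordinate of the output exceeds $1/2$.
Then run the simulation, and accept only if it reaches the halting state.
Put $\gamma=4$, so that each idle round gains one bit.
If the machine halts after $t$ steps, idling for $34t^2$ rounds pays for the simulation.
Otherwise no play is accepted.

\item Idle in this way before each output of the simulation, without overwriting the register.
Require infinitely many simulation steps, and fail if the machine halts.
If it never halts, each step can be paid for in advance at $\gamma=4$.
Otherwise no play is accepted.
A complete procedure would thus enumerate the machines that do not halt.

\item Let the inputs carry the simulation.
Move to $\top$ if a guard is violated and to $\bot$ if the machine halts.
If it never halts, uniform noise is improvising.
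Otherwise every strategy violates the hard constraint.
We conclude as in part 4. \qed
\end{enumerate}
\end{proof}

\end{document}
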